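# The Computational Complexity of the Efficient Frontier in Contagious Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to compute the mean-variance efficient frontier in the market of Shen and Zou, whose price jumps are driven by an observed multivariate Hawkes process. The problem is PSPACE-hard, even with a single stock, an acyclic excitation network, and no constraints or frictions. It is already hard to tell a maximal Sharpe ratio near zero from a very large one. On the positive side, let $K$ be the horizon times the squared market price of diffusion risk. Suppose that the Hawkes process is stable and that $L$ bounds the dimensions, the coefficients, their conditioning and the mean cluster sizes. We give a Monte Carlo algorithm that computes the constant determining the frontier to relative error $\epsilon$, using on average $(Le^K)^{O(K+\log\log(1/\epsilon))}\epsilon^{-8}$ real operations. For fixed $K$ and $\epsilon$, this is polynomial in $L$.

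## 1 Introduction

Large price moves come in clusters and spread from one asset to another. The mutually exciting processes of Hawkes (1971) describe this behavior, and Aït-Sahalia and Hurd (2016) brought them into portfolio choice. Such models have one state variable for each source of jumps, so their dimension is naturally large.

Shen and Zou (2022) solve the mean-variance (MV) problem in a Hawkes market. Their efficient frontier depends on a single number $e^{g(0,\lambda_0)}$, where $g$ solves a nonlinear, non-local partial differential equation. Without contagion, this number is given by a one-dimensional integral. With contagion, they report that their grid method did not finish in three days for two assets and two sources of jumps.

This raises the question of whether the difficulty lies in the method or in the market: can contagion alone make the Markowitz frontier intractable? One might expect not. The problem is an unconstrained least-squares problem, the intensities have linear dynamics, and the investor has no influence on the jumps. We show that it can, and we identify a quantity whose boundedness restores tractability.

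The closest hardness results that we know of concern richer decision problems. Papadimitriou (1985) connects sequential decisions under uncertainty with PSPACE. Dyer and Stougie (2006) prove PSPACE-hardness of multistage stochastic programming, using constraints and probabilities that depend on the decisions. We borrow the idea of encoding a quantified game, but neither of those devices is available here.

On the algorithmic side, Khabou and Talbi (2025) approximate controlled Hawkes models by Markov ones, and Bielecki, Mastrolia and Yan (2026) apply reinforcement learning to them. Neufeld and Wu (2022) prove that multilevel Picard approximations overcome the curse of dimensionality for semilinear integro-differential equations. Their nonlinearity depends only on the local value of the solution and has a dimension-free Lipschitz constant. It therefore does not cover the equation for $g$, whose nonlinearity involves all post-jump values. Nested simulation of small depth is used for optimal stopping by Kolodko and Schoenmakers (2006), and by Chen and Goldberg (2018), who obtain polynomial cost at each fixed accuracy. Our algorithm follows this idea.

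Our contributions are the following.

- **Hardness (Theorem 5.1).** A quantified Boolean formula with $n$ variables, in a normal form, can be turned in polynomial time into a Hawkes market with one stock. The maximal Sharpe ratio is at most $1/n$ if the formula is true and at least $2^n$ if it is false.
- **Tractability for bounded $K$ (Theorem 4.1).** For stable markets of size $L$, with any numbers of assets and jump sources, $e^{g(0,\lambda_0)}$ can be computed at a cost polynomial in $L$ once $K$ and the accuracy are fixed. The degree grows only doubly logarithmically in the accuracy.
- **The tool behind the algorithm (Theorem 3.1).** Each step of policy iteration squares the worst relative loss, with constant one and from the first step on. Quadratic convergence for Riccati equations goes back to Kleinman (1968). Ma, Wang and Zhang (2024) obtain doubly exponential rates for entropy-regularized diffusions, with constants that depend on the dimension and the coefficients. We need, and obtain, a rate that depends on $K$ alone.

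Section 2 states the problem. Sections 3 and 4 develop the algorithm. Section 5, which can be read directly after Section 2, proves hardness, and Section 6 concludes. Appendices A–C contain the proofs of the technical lemmas.

## 2 Problem formulation

### 2.1 Hawkes jumps and their clusters

Let $N=(N_1,\dots,N_m)^\top$ be a Hawkes process with intensity
$$d\lambda(t)=\alpha(\lambda_\infty-\lambda(t))\,dt+\beta\,dN(t),\qquad \lambda(0)=\lambda_0 .$$
Here $\alpha$ is diagonal with entries $\alpha_l>0$, and $\lambda_{l0}>0$, $\lambda_{l\infty}\ge0$, $\beta_{lj}\ge0$. We call a jump of $N_l$ a jump of *type* $l$, and write $\beta_{(l)}$ for the $l$th column of $\beta$. Left limits are understood in integrands.

We use the cluster representation of Hawkes and Oakes (1974). *Roots* of type $l$ arrive as a Poisson process of rate $\lambda_{l\infty}+(\lambda_{l0}-\lambda_{l\infty})e^{-\alpha_lt}$. Independently, each jump of type $j$ has a Poisson$(\beta_{lj}/\alpha_l)$ number of *children* of type $l$, born after independent exponential delays of rate $\alpha_l$.

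### 2.2 The market and its efficient frontier

There are $k$ risky assets and a savings account with rate $r$. The vector of cumulative excess returns satisfies
$$dR(t)=B\,dt+\sigma\,dW(t)+\sum_{l=1}^m\int J_{(l)}z\,\widetilde N_l(dt,dz).$$
Here $W$ is a Brownian motion, $J_{(l)}\in[0,1]^k$, and $\widetilde N_l$ is the compensated measure of the type-$l$ jumps and their marks.

**Assumption 2.1.** The marks of type $l$ are i.i.d. copies of a square-integrable variable $Z_l>-1$. The marks, $W$ and $N$ are independent and generate the investor's filtration. The matrix $\sigma\sigma^\top$ is positive definite, and $\alpha^{-1}\beta$ has spectral radius less than one.

The last condition makes the mean size $s_l$ of the cluster started by a type-$l$ jump finite, and
$$s_l=1+\sum_j s_j\beta_{jl}/\alpha_j. \tag{2.1}$$
Set
$$\eta_l=J_{(l)}Z_l,\qquad a_l=\mathbb E\eta_l,\qquad C_l=\mathbb E[\eta_l\eta_l^\top],\qquad \Sigma=\sigma\sigma^\top+\sum_l\lambda_lC_l,$$
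$$\kappa=B^\top(\sigma\sigma^\top)^{-1}B,\qquad K=\kappa T,$$
where $T$ is the horizon.

A predictable process $\pi$ of discounted dollar positions is *admissible* if $\mathbb E\int_0^T\pi^\top\Sigma\pi\,dt<\infty$. Its *shortfall* is $Y=1-\int\pi^\top dR$, and $\sup_t|Y(t)|\in L^2$. Define
$$G_0=\inf_\pi\mathbb E[Y(T)^2].$$
Optimizing over the scale of $\pi$ shows that the maximal Sharpe ratio of a terminal gain satisfies
$$\mathrm{SR}^2=1/G_0-1 .$$
For $B\neq0$, initial wealth $x_0$ and target mean $\xi$, the efficient frontier is therefore
$$\mathrm{Var}[X^*(T)]=\frac{G_0}{1-G_0}\,(\xi-x_0e^{rT})^2 .$$
In the notation of Shen and Zou (2022, Theorem 4.1), $G_0=e^{g(0,\lambda_0)}$.

**Definition 2.1.** The market has *size* $L\ge2$ if all of the following are at most $L$:
$$k,\ m,\ T,\ |B|,\ \|\sigma\sigma^\top\|,\ \|(\sigma\sigma^\top)^{-1}\|,\ \mathbb EZ_l^2,\ \alpha_l,\ 1/\alpha_l,\ \beta_{lj},\ \lambda_{l0},\ \lambda_{l\infty},\ s_l .$$

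Such a market has polynomially many jumps on average, so it is easy to simulate.

**Problem 2.1.** Can $G_0$ be approximated in time polynomial in $L$?

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 Policy iteration

The algorithm will stop trading after a given number of jumps, so we include this number in the state. A *state* is $x=(t,\lambda,b)$ with $b\in\{0,1,\dots,\infty\}$. Between jumps it follows the flow $\dot\lambda=\alpha(\lambda_\infty-\lambda)$. A jump of type $l$ sends it to $x^l=(t,\lambda+\beta_{(l)},b-1)$. States with $t=T$ or $b=0$ are *terminal*, and $\tau$ is the time at which one is reached. The symbol $\mathbb E_x$ refers to a start at $x$ with $Y=1$.

A function $V$ of the state is *regular* if it is bounded, Borel, and absolutely continuous along the flow. We write $\dot V$ for its derivative along the flow and $V^l(x)=V(x^l)$. Relations involving $\dot V$ are meant almost everywhere on each non-terminal flow line.

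For $h\in\mathbb R^k$, put
$$w_l(h)=\mathbb E(1-h^\top\eta_l)^2,\qquad c(h)=h^\top\Sigma h-2h^\top B,$$
$$\mathcal L^hV=\dot V+\sum_l\lambda_lw_l(h)(V^l-V)+c(h)V. \tag{3.1}$$
Expanding in $h$ gives
$$\mathcal L^hV=\mathcal L^0V-2h^\top\mathcal Z_V+h^\top\Theta_Vh, \tag{3.2}$$
where
$$\Theta_V=V\sigma\sigma^\top+\sum_l\lambda_lV^lC_l,\qquad \mathcal Z_V=VB+\sum_l\lambda_l(V^l-V)a_l .$$
For positive $V$, the minimizer of (3.2) is $h_V=\Theta_V^{-1}\mathcal Z_V$. By Itô's formula, the drift of $Y^2V$ is
$$Y^2\mathcal L^0V-2Y\pi^\top\mathcal Z_V+\pi^\top\Theta_V\pi. \tag{3.3}$$

A *feedback* is a Borel function $h(x)$ that is bounded wherever $\lambda$ is bounded. It defines the strategy $\pi=hY_-$, for which (3.3) equals $Y^2\mathcal L^hV$. Its loss is $\mathcal V_h(x)=\mathbb E_x[Y(\tau)^2]$.

**Lemma 3.1.** *Let $h$ be a feedback. Let $U$ be regular, with $\inf U>0$, $U\ge1$ at terminal states, and $\mathcal L^hU\le0$. Then $\mathcal V_h$ is regular, $\mathcal L^h\mathcal V_h=0$, $e^{-K}\le\mathcal V_h\le U$, and*
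$$\mathbb E_x\int_t^\tau Y^2h^\top\Sigma h\,ds\le 2(1+2K)\,U(x)/\inf U. \tag{3.4}$$

**Lemma 3.2.** *The iterates $V_0=1$, $V_{j+1}=\mathcal V_{h_{V_j}}$ decrease to a regular function $G\in[e^{-K},1]$ satisfying $\min_h\mathcal L^hG=0$. Moreover, $G(x)=\min_\pi\mathbb E_x[Y(\tau)^2]$, and the feedback $h_G$ attains the minimum.*

*Proofs.* See Appendix A. ∎

Thus $G_0=G(0,\lambda_0,\infty)$. For $b=\infty$, the equation for $\log G$ is the non-local equation of Shen and Zou, and $G$ gives the opportunity process of Černý and Kallsen (2007). The two lemmas are standard in nature. The new ingredient is the following explicit supersolution.

**Lemma 3.3.** *Let $0\le\epsilon<1$. Let $V$ be regular and equal to one at terminal states, with $\min_h\mathcal L^hV\le0$ and $G\le V\le G/(1-\epsilon)$. Then*
$$U=\frac{2V-(1-\epsilon)V^2/G}{1+\epsilon}$$
*is regular, equals one at terminal states, and satisfies*
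$$G\le U\le \frac{G}{1-\epsilon^2},\qquad \mathcal L^{h_V}U\le0 .$$

*Proof.* Write $y=V/G$ at the current state, and $h=h_V$. The ratio $U/G=y(2-(1-\epsilon)y)/(1+\epsilon)$ increases from $1$ to $1/(1-\epsilon^2)$ as $y$ runs over $[1,1/(1-\epsilon)]$. This gives the bounds on $U$.

The identity $(V^l)^2/G^l=2yV^l-y^2G^l+(V^l-yG^l)^2/G^l$ and the chain rule give
$$\mathcal L^h(V^2/G)=2y\,\mathcal L^hV-y^2\mathcal L^hG+E,\qquad E=\sum_l\lambda_lw_l(h)\frac{(V^l-yG^l)^2}{G^l}.$$
We claim that $y^2\mathcal L^hG\le E$. Let $\Delta=h_G-h$, so that $\mathcal L^hG=\Delta^\top\Theta_G\Delta$. Since $\mathcal Z_V=\Theta_Vh$ and $yG=V$,
$$y\,\Theta_G\Delta=y(\mathcal Z_G-\Theta_Gh)-(\mathcal Z_V-\Theta_Vh)=\sum_l\lambda_l(yG^l-V^l)(a_l-C_lh).$$
By the Cauchy–Schwarz inequality,
$$|\Delta^\top(a_l-C_lh)|=\big|\mathbb E[\Delta^\top\eta_l\,(1-h^\top\eta_l)]\big|\le(\Delta^\top C_l\Delta)^{1/2}w_l(h)^{1/2}.$$
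Applying the same inequality to the sum over $l$ yields
$$y\,\Delta^\top\Theta_G\Delta\le E^{1/2}\Big(\sum_l\lambda_lG^l\Delta^\top C_l\Delta\Big)^{1/2}\le E^{1/2}(\Delta^\top\Theta_G\Delta)^{1/2},$$
which proves the claim. Hence
$$(1+\epsilon)\mathcal L^hU\le2\big(1-(1-\epsilon)y\big)\mathcal L^hV\le0.\qquad∎$$

**Theorem 3.1.** *Let $\epsilon_j=\sup_x(1-G/V_j)$. Then $\epsilon_{j+1}\le\epsilon_j^2$, and consequently $\epsilon_j\le(1-e^{-K})^{2^j}$.*

*Proof.* We have $\epsilon_0\le1-e^{-K}$. Apply Lemma 3.3 to $V_j$ with $\epsilon=\epsilon_j$. Lemma 3.1 then gives $V_{j+1}\le U\le G/(1-\epsilon_j^2)$. ∎

**Remark 3.1.** The first feedback is $h_{V_0}=\Sigma^{-1}B$, the Poisson rule evaluated at the current intensity. Ignoring the non-local terms therefore causes a relative loss of at most $(1-e^{-K})^2$, whatever the excitation network.

## 4 A Monte Carlo algorithm for the efficient frontier

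In this section, an arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, and a uniform random draw each cost one unit. Only the first two moments of the marks are needed as input.

**Theorem 4.1.** *There is a randomized algorithm which, given a market of size $L$ satisfying Assumption 2.1 and $\epsilon\in(0,1/100]$, returns $\widehat G$ with $\mathbb E(\widehat G/G_0-1)^2\le\epsilon^2$. Its expected cost is at most*
$$(Le^K)^{C(K+\log\log(1/\epsilon))}\,\epsilon^{-8}.$$

We first bound the number of jumps that matter.

**Lemma 4.1.** *For $\epsilon\le 1/100$ and every integer $b\ge(Le^K)^C\log(1/\epsilon)$, we have $G_0\le G(0,\lambda_0,b)\le(1+\epsilon)G_0$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.1.* We read (3.1) as the mean generator of a branching particle system and nest such systems. Call a quantity *moderate* if it is at most $(Le^K\log(1/\epsilon))^C$. It suffices to achieve error $4\epsilon$.

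**Step 1. Choose the parameters.**

Fix a moderate $b$ as in Lemma 4.1. We work on the states $(t,\lambda,b')$ with $b'\le b$ and $0\le\lambda_l\le L(1+b-b')$. This set is closed under the flow and the jumps.

The vector $h_V(x)$ is a function $\mathfrak h(x,v)$ of $v=(V,V^1,\dots,V^m)$. For $v\in[e^{-K},4e^K]^{m+1}$, the least eigenvalue of $\Theta_V$ is at least $e^{-K}/L$. On this cube, $\mathfrak h$ is therefore bounded and Lipschitz in $v$, with moderate constants. Choose a moderate $\bar r$ such that
$$\sum_l\lambda_lw_l(h)+|c(h)|\le\bar r$$
for all these values $h=\mathfrak h(x,v)$.

Let $d$ be the least integer with $y:=2^{-d}\log(1/\epsilon)\le e^{-K}/2$. Then $y>e^{-K}/4$ and $4\le d\le C(K+\log\log(1/\epsilon))$. Set
$$e_j=\exp\big(-2^jy(2-j/d)\big)\quad(0\le j\le d),\qquad \gamma_j=e_{j+1}-e_j^2 .$$
The $e_j$ decrease to $e_d=\epsilon$. From $1-2u\le e^{-2u}\le1-u$ on $[0,1/2]$ and $\sum_{i\ge0}2^{-i}(1+i/d)\le5/2$, we obtain
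$$1-e^{-K}\le e_0\le1-\tfrac14e^{-K},\qquad \gamma_j\ge \frac{y}{d}\,e_{j+1},\qquad \prod_{j=1}^de_j\ge\epsilon^{5/2}. \tag{4.1}$$

**Step 2. Define the samplers.**

Let $\zeta_0(x)=1$. To sample $\zeta_{j+1}(x)$, start one particle at $x$. Particles follow the flow, and each is frozen when it reaches a terminal state. Every unfrozen particle carries an independent Poisson clock of rate $\bar r$.

When a clock rings at state $x'$, average $M_j$ fresh copies of $\zeta_j$ at each of $x',x'^1,\dots,x'^m$. Clip these averages to $[e^{-K},4e^K]$, and insert them into $\mathfrak h(x',\cdot)$ to get a vector $\hat h$. The particle then

- moves to $x'^l$ with probability $\lambda_lw_l(\hat h)/\bar r$, for each $l$;
- splits in two with probability $c(\hat h)^+/\bar r$;
- dies with probability $c(\hat h)^-/\bar r$;
- continues unchanged otherwise.

The output $\zeta_{j+1}(x)$ is the final number of frozen particles.

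The population is dominated by a Yule process, so all its moments are finite. Conditioning on the first ring shows that $\bar V_{j+1}=\mathbb E\zeta_{j+1}$ is regular and solves $\bar{\mathcal L}\bar V_{j+1}=0$. Here $\bar{\mathcal L}$ is the average of $\mathcal L^{\hat h}$ over the law of $\hat h$ at the given state. In particular, $\min_h\mathcal L^h\bar V_{j+1}\le0$.

For any regular $U$, the sum of $U$ over all particles has drift equal to the sum of $\bar{\mathcal L}U$ over the unfrozen ones. Since $\bar{\mathcal L}G\ge0$, it follows that $\bar V_{j+1}\ge G$.

**Step 3. Bound the bias and the variance.**

We show by induction that, for suitable $M_j$,
$$\bar V_j\le G/(1-e_j),\qquad \operatorname{Var}\zeta_j\le64e^{4K}\bar rT. \tag{4.2}$$
For $j=0$ this follows from (4.1). Assume it for $j$, and let $U$ be given by Lemma 3.3 for $\bar V_j$ and $e_j$. That lemma is a pointwise statement, so it applies on our set of states.

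Both $\bar V_j$ and $U$ take values in $[e^{-K},4e^K]$, so clipping does not increase the sampling error. By (3.2), the Lipschitz bound on $\mathfrak h$ and the variance bound,
$$\bar{\mathcal L}U\le\mathcal L^{h_{\bar V_j}}U+P/\sqrt{M_j}\le P/\sqrt{M_j},$$
with a moderate $P$ that does not depend on $j$. Take $M_j=\lceil(PTe^K/\gamma_j)^2\rceil$. Then $\bar{\mathcal L}(e^{\gamma_j(T-t)/T}U)\le0$, and so
$$\bar V_{j+1}\le e^{\gamma_j}U\le\frac{G}{1-e_j^2-\gamma_j}=\frac{G}{1-e_{j+1}}.$$

The sum of $\bar V_{j+1}$ over the particles is a martingale that ends at $\zeta_{j+1}$. As $e^{-K}\le\bar V_{j+1}\le4e^K$, the expected population never exceeds $4e^{2K}$. The expected number of rings is thus at most $4e^{2K}\bar rT$. The martingale has finite variation and jumps only at rings, by at most $4e^K$. This gives the variance bound in (4.2).

**Step 4. Count the operations.**

By the bound on the number of rings, the maximal expected cost of $\zeta_{j+1}$ is at most a moderate multiple of $M_j$ times that of $\zeta_j$. By (4.1), $M_j$ is at most a moderate multiple of $e_{j+1}^{-2}$. One sample of $\zeta_d$ therefore costs at most $(Le^K\log(1/\epsilon))^{Cd}\epsilon^{-5}$ on average.

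Let $\widehat G$ be the mean of $\lceil64e^{6K}\bar rT\epsilon^{-2}\rceil$ copies of $\zeta_d(0,\lambda_0,b)$. Its standard deviation is at most $\epsilon G_0$. By (4.2) and Lemma 4.1, its bias is at most $3\epsilon G_0$. Finally, with $\ell=\log\log(1/\epsilon)$,
$$(\log(1/\epsilon))^{Cd}\le e^{CK\ell+C\ell^2}\le Ce^{CK\ell}/\epsilon,$$
which gives the stated cost. ∎

## 5 Hardness with a single stock

We now let $K$ grow. Consider a quantified Boolean formula
$$\Phi=Q_1v_1\cdots Q_nv_n\ \varphi(v_1,\dots,v_n),\qquad Q_i\in\{\exists,\forall\},$$
where $\varphi$ is a conjunction of clauses. Deciding whether such a formula is true is PSPACE-complete (Stockmeyer and Meyer, 1973). Equivalently, two players assign the variables in order. The existential player has a strategy that satisfies $\varphi$ if $\Phi$ is true, and the universal player has one that falsifies $\varphi$ otherwise.

Call $\Phi$ *normalized* if

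- $n$ is even and exceeds a sufficiently large absolute constant;
- the first $n/2$ quantifiers are existential;
- there are exactly $n$ clauses, one of which is $v_n\vee\neg v_n$.

Every formula can be normalized in polynomial time by adding unused variables in front and adding copies of that clause.

**Theorem 5.1.** *From a normalized $\Phi$ one can construct, in polynomial time, a market with rational coefficients that satisfies Assumption 2.1 and has the following properties. It has one stock, size $n^{140}$, $K=n^5$, a nilpotent matrix $\beta$, and return jumps in $\{0,\pm\frac12\}$. Moreover,*
$$\Phi\text{ true}\ \Rightarrow\ \mathrm{SR}\le1/n,\qquad\qquad \Phi\text{ false}\ \Rightarrow\ \mathrm{SR}\ge2^n .$$
*In particular, approximating $G_0$ within additive error $1/3$ is PSPACE-hard, even for one stock and with the size $L$ given in unary.*

The idea is that a position with $h\,\Delta R=1$ sends the shortfall to zero at a jump $\Delta R$. The investor cannot prevent that jump, but she can remove its consequences from her objective. Of two jumps with opposite signs she can remove only one at a time, and this lets her act as the universal player. The existential moves are rare jumps that she cannot hedge.

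### 5.1 The market

Set
$$\rho=n^{20},\qquad \delta=n^{-8},\qquad t_0=\rho^{-5},\qquad p=\rho^{-2n},\qquad q=\rho/p .$$
Choose an integer $\Lambda$ with $(2q)^n\le e^\Lambda\le e^2(2q)^n$, so that $\Lambda=O(n^2\log n)$. Take $T=n$, $\sigma=1$, $B=n^2$ and $\lambda_\infty=0$. A type is *silent* if its loading $J_{(l)}$ is zero. All other loadings equal one. There are three groups of types.

1. **The switch** $\mathsf s$ has decay rate $\rho^6$, initial intensity $\Lambda\rho^6$ and return jump $-1/2$.
2. **The game types** are the $2n$ literals. *Layer* $i$ consists of $v_i$ and $\neg v_i$. Both types in layer 1 have initial intensity $p\rho$. A jump in layer $i<n$ raises both intensities in layer $i+1$ by $p\rho$. If $Q_i=\forall$, then $v_i$ and $\neg v_i$ have return jumps $+1/2$ and $-1/2$. If $Q_i=\exists$, both are silent.
3. **The relay types** are the pairs $(\omega,j)$, where $\omega$ is a literal or the switch and $1\le j\le n\rho$. A jump of $\omega$ raises the intensity of $(\omega,1)$ by $\rho^4$. For $j<n\rho$, a jump of $(\omega,j)$ raises that of $(\omega,j+1)$ by $\rho$. The type $(\omega,j)$ is *noisy* if $j/\rho>2\delta$ and either $\omega=\mathsf s$ or $\omega$ belongs to clause number $\lceil j/\rho\rceil$. Noisy types have return jumps $\pm1/2$ with fair random signs. The other relay types are silent.

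All remaining decay rates equal $\rho$, and all remaining entries of $\beta$ vanish. The remaining initial intensities equal $2^{-\rho}$, only because the model requires them to be positive. We call the roots they produce *stray*.

The excitation network is acyclic, and the mean cluster sizes are $O(n\rho^4)$. Hence the market has size $\rho^7=n^{140}$, and its description has polynomial length. The two intensities in a layer are always equal. The switch is a Poisson process, independent of the game jumps, with
$$\int_0^\infty\lambda_{\mathsf s}\,dt=\Lambda,\qquad \int_{t_0}^\infty\lambda_{\mathsf s}\,dt=\Lambda e^{-\rho}.$$

The relays act as delay lines. A literal that jumps early fills the period $(c-1,c]$ with noise for each clause $c$ that contains it, and this noise makes the risk premium almost worthless. The next lemma makes this precise.

**Lemma 5.1.**

*(a) Outside an event $\mathcal E$ of probability at most $3e^{-n^3/32}$, the following hold. There is no stray root and no switch jump after $t_0$. All game jumps occur before $\delta$. For every literal $\omega$, all jumps of $(\omega,j)$ occur within $\delta$ of the time $j/\rho$.*

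*(b) Consider the game jumps that do not come from stray roots. Let $\mathcal B$ be the event that there are more than $n$ of them, or that one of them lies in layer $n$ and has its layer-$n/2$ ancestor in $[0,t_0]$. Then $\mathbb P(\mathcal B)\le2(2ep)^{n+1}$.*

*(c) Conditionally on all switch and game jumps, the following has probability at least $1-me^{-\rho}$. For every $\omega$ with a first jump time $\tau_\omega<\infty$ and every $j\le n\rho$, the type $(\omega,j)$ jumps in $\tau_\omega+[(j-1)/\rho,\,j/\rho]$.*

*Proof.* See Appendix C. ∎

### 5.2 A false formula gives a large Sharpe ratio

Fix a winning strategy of the universal player.

**Step 1. Define the portfolio.**

Let $\pi=hY_-$, with $h$ chosen as follows.

- On $[0,t_0]$, take $h=-2$. A switch jump then sends $Y$ to zero.
- On $(t_0,\delta]$, suppose that the game jumps so far consist of exactly one in each of the layers $1,\dots,i-1$, and that $Q_i=\forall$. Given those literals, the winning strategy rejects one literal of layer $i$. Take $h=\pm2$ so that a jump of the rejected literal sends $Y$ to zero.
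- At time $\delta$, find the first clause $c$, if there is one, none of whose literals has jumped. Take $h=B$ on $(c-\frac34,c-\frac14]$.

Take $h=0$ at all other times. Stop trading for good just after the first of these events: a switch jump, the $(n+1)$th game jump, a game jump after $\delta$, or a noisy jump while $h\ne0$.

The product of the factors $|1-h\Delta R|$ never exceeds $2^nB$. The compensators cancel within each layer, so between jumps $R$ has drift $B+\lambda_{\mathsf s}/2$. Hence $\sup|Y|$ has moments of all orders, and $\pi$ is admissible. Since $h$ is independent of $W$,
$$\mathbb E[Y(T)^2\mid\text{jumps and marks}]=\prod(1-h\Delta R)^2\,\exp\int_0^T(h^2-2hB-h\lambda_{\mathsf s})\,dt .$$

Let $S$ be the time of the $(n+1)$th game jump, let $I=\int_0^{S\wedge t_0}\lambda_{\mathsf s}\,dt\le\Lambda$, and let $\theta$ be the length of time for which $h=B$. Because $(4+4B)\delta+2\Lambda e^{-\rho}\le1$, the conditional expectation is at most
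$$e\,4^nB^2\,e^{2I-B^2\theta}\,\mathbf 1_{\{Y(T)\ne0\}}. \tag{5.1}$$

**Step 2. Show that $\theta=1/2$ outside $\mathcal E\cup\mathcal B$ whenever $Y(T)\neq0$.**

Outside $\mathcal E$, no noisy jump in $[0,\delta]$ precedes the first switch jump. Therefore $Y(T)\ne0$ requires that the switch does not jump in $[0,S\wedge t_0]$.

Suppose that $\mathcal B$ also fails. Then $S=\infty$, so the switch never jumps. If there is no jump in layer $n$, no literal of the clause $v_n\vee\neg v_n$ has jumped. If there is one, it and its ancestors are the only game jumps, one per layer. Those in universal layers occur in $(t_0,\delta)$. Since $Y(T)\ne0$, they agree with the winning strategy, so the resulting assignment falsifies a clause.

In both cases a clause $c$ is selected at time $\delta$. A jump of $(\omega,j)$ in $(c-\frac34,c-\frac14]$ has $\lceil j/\rho\rceil=c$. Its literal $\omega$ jumped before $\delta$, so it is not in clause $c$. The jump is therefore silent, and $\theta=1/2$.

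**Step 3. Take expectations.**

Given the game jumps and their ancestry, the probability of no switch jump in $[0,S\wedge t_0]$ is $e^{-I}$. By (5.1) and Step 2,
$$G_0\le e\,4^nB^2\Big(e^{2\Lambda}\,\mathbb P(\mathcal E)+e^\Lambda\,\mathbb P(\mathcal B)+e^{\Lambda-n^4/2}\Big).$$
The first and last terms in the parentheses are at most $e^{-n^3/C}$. The middle term is at most $C^nq^np^{n+1}=(C/\rho)^n$. For large $n$ we obtain $G_0\le4^{-n}/2$, and hence $\mathrm{SR}\ge2^n$.

### 5.3 A true formula gives a small Sharpe ratio

Here we must bound all portfolios at once. As in Hansen and Jagannathan (1991), we do so with a martingale measure whose density has small variance. Fix a winning strategy of the existential player.

**Step 1. Define the measure.**

Let $F$ be the event that the switch jumps in $[0,t_0]$. We multiply the intensity of each literal $\omega$ by a predictable factor $\chi_\omega$, which is zero except in the following situation. Suppose that $F$ fails, that $t>t_0$, and that the game jumps so far consist of exactly one in each of the layers $1,\dots,i-1$, with $i\le n$.

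- If $Q_i=\forall$, set $\chi_\omega=q$ for both literals of layer $i$.
- If $Q_i=\exists$, set $\chi_\omega=q$ for the literal prescribed by the winning strategy.

Let $\ell(t)$ be the total intensity of the noisy types. Call $t\in[0,T]$ *loud* if $t>t_0$ and $\ell(t)\ge\rho/9$, and *quiet* otherwise. Let $\vartheta$ be the total quiet time. With all products taken over $[0,T]$, put $D=D_1D_2$, where
$$D_1=\prod_{\text{game jumps}}\chi_\omega\cdot\exp\int_0^T\sum_{\text{literals }\omega}(1-\chi_\omega)\lambda_\omega\,dt,$$
$$D_2=\exp\Big(-B\int_{\text{quiet}}dW-\tfrac12B^2\vartheta\Big)\prod_{\substack{\text{noisy jumps}\\ \text{at loud times}}}\Big(1-\frac{4B\,\Delta R}{\ell}\Big).$$

This is a Girsanov density with a bounded Brownian drift and bounded nonnegative intensity multipliers. The density process stopped at the $j$th jump is a martingale. The tilted total intensity is bounded by an affine function of the number of jumps, so the tilted probability of reaching $j$ jumps by time $T$ tends to zero. Hence $\mathbb ED=1$, and $d\mathbb Q=D\,d\mathbb P$ is a probability measure.

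Under $\mathbb Q$, the two intensities in each universal layer remain equal, and the law of the switch is unchanged. The drift $B$ is cancelled by $W$ at quiet times and by the signs of the noisy jumps at loud times. Thus $R$ is a local $\mathbb Q$-martingale.

Step 3 will show that $D\in L^2(\mathbb P)$. Every admissible shortfall is then a local $\mathbb Q$-martingale with $\sup|Y|\in L^1(\mathbb Q)$, so $\mathbb E[DY(T)]=1$. The Cauchy–Schwarz inequality gives
$$1+\mathrm{SR}^2=1/G_0\le\mathbb ED^2. \tag{5.2}$$

**Step 2. Show that almost all times are loud.**

We claim that
$$\mathbb Q(\vartheta>3n\delta)\le e^{-\rho/3}. \tag{5.3}$$

On $F^c$, consider the moment when layer $i$ receives a nonzero multiplier. Its $\mathbb Q$-hazard over the next $1/\rho$ units of time is at least $qp\,e^{-\rho t_0}(1-e^{-1})\ge\rho/2$. Except with probability $ne^{-\rho/2}$, the game is therefore complete by time $(n+1)/\rho$, and its outcome satisfies every clause. On $F$, the switch has jumped by $t_0$. In either case, each clause $c$ has a source $\omega$, which is one of its literals or the switch, with $\tau_\omega\le(n+1)/\rho$.

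On the $\sigma$-field of jump times and types, $\mathbb Q$ has density $D_1$, which depends only on the switch and game jumps. So Lemma 5.1(c) also holds under $\mathbb Q$. On its event, take $t\in[c-1+3\delta,c]$ and $j=\lceil\rho(t-\tau_\omega)\rceil$. Then $c-1+2\delta<j/\rho\le c$, so $(\omega,j)$ is noisy. Moreover, $(\omega,j-1)$ has jumped in $[t-2/\rho,t)$. Hence $\ell(t)\ge\rho e^{-2}>\rho/9$.

Since $ne^{-\rho/2}+me^{-\rho}\le e^{-\rho/3}$, this proves (5.3).

**Step 3. Bound the second moment.**

Integrating out $W$ and the signs of the noisy jumps gives
$$\mathbb ED^2=\mathbb E_{\mathbb Q}\big[D_1e^{B^2\vartheta}\,\Pi\big],\qquad \Pi=\prod_{\substack{\text{noisy jumps}\\ \text{at loud times}}}\Big(1+\frac{4B^2}{\ell^2}\Big).$$
The running product defining $\Pi^2$ equals one at $t_0$. At loud times, its relative drift under $\mathbb Q$ is $\ell\,((1+4B^2/\ell^2)^2-1)\le108B^2/\rho$. Therefore
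$$\mathbb E_{\mathbb Q}[\Pi^2\mid\mathcal F_{t_0}]\le\exp(108\,n^{-15}).$$

Under $\mathbb Q$ there is at most one game jump per layer, and there is none on $F$. Hence
$$D_1\le e^{3np}(1+q^n\mathbf 1_{F^c}),\qquad q^n\,\mathbb Q(F^c)\le2q^ne^{-\Lambda}\le2^{1-n}.$$
Split the expectation according to whether $\vartheta\le3n\delta$. Using (5.3) and the Cauchy–Schwarz inequality on the exceptional part, we find
$$\mathbb ED^2\le e^{3np+54n^{-15}}\Big(e^{3n^{-3}}(1+2^{1-n})+2q^ne^{n^5-\rho/6}\Big)=1+O(n^{-3}).$$
By (5.2), $\mathrm{SR}\le1/n$ for large $n$.

Thus $G_0\ge1/(1+n^{-2})$ when $\Phi$ is true, and $G_0\le4^{-n}$ when it is false. An additive error of $1/3$ separates the two cases. This completes the proof of Theorem 5.1. ∎

**Remark 5.1.** For $\beta=0$, Shen and Zou (2022, Corollary 4.1) give $G_0=\exp(-\int_0^TB^\top\Sigma^{-1}B\,dt)$ with a deterministic integrand, however large $K$ is. The hardness therefore comes from contagion. The construction uses many jump types, and it uses the model's assumption that the investor observes all of $N$, including the silent types.

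## 6 Conclusion

Contagion can make the efficient frontier of a single frictionless stock PSPACE-hard to approximate, in a market that is easy to simulate. When $K$ and the accuracy are fixed, the frontier can instead be computed at a cost polynomial in the size of the market. Both statements are worst-case results. The first concerns Turing machines and the second counts real operations, with constants that we have not tuned for practical use. We do not know whether, for bounded $K$, the degree of the polynomial can be made independent of $\epsilon$.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

From $|h^\top B|^2\le\kappa\,h^\top\Sigma h$ we get
$$\max\{-\kappa,\ \tfrac12h^\top\Sigma h-2\kappa\}\le c(h)\le2h^\top\Sigma h+\kappa. \tag{A.1}$$

*Proof of Lemma 3.1.* By (3.3), $Y^2U$ is a nonnegative local supermartingale. Hence $\mathcal V_h\le U$, and $\mathbb E_xY(S)^2\le U(x)/\inf U$ for every stopping time $S\le\tau$.

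The drift of $Y^2$ is $Y^2c(h)$. Localization and (A.1) therefore give (3.4), so the strategy is admissible. Since $c(h)\ge-\kappa$, the process $e^{\kappa s}Y(s)^2$ is a submartingale up to $\tau$. Thus $\mathcal V_h\ge e^{-K}$.

For a non-terminal $x$, condition on the first jump. With $f=c(h)-\sum_l\lambda_lw_l(h)$ and all integrands evaluated along the flow from $x$, this gives
$$\mathcal V_h(x)=e^{\int_t^Tf}+\int_t^Te^{\int_t^sf}\sum_l\lambda_lw_l(h)\,\mathcal V_h^l\,ds. \tag{A.2}$$
So $\mathcal V_h$ is regular and $\mathcal L^h\mathcal V_h=0$. ∎

*Proof of Lemma 3.2.* Inductively, each $V_j$ solves $\mathcal L^hV_j=0$ for some feedback $h$, so $\mathcal L^{h_{V_j}}V_j\le0$. Lemma 3.1 gives $e^{-K}\le V_{j+1}\le V_j$.

Let $G$ be the limit. The feedbacks $h_{V_j}$ converge pointwise to $h_G$, and are uniformly bounded on each flow line. Dominated convergence in (A.2) shows that $G$ is regular and $\mathcal L^{h_G}G=0$.

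For any admissible $\pi$, the drift of $Y^2G$ is then $(\pi-h_GY)^\top\Theta_G(\pi-h_GY)\ge0$. Since $\sup|Y|\in L^2$, it follows that $\mathbb E_xY(\tau)^2\ge G(x)$. Lemma 3.1 with $U=G$ gives equality for $h_G$. ∎

## Appendix B. Proof of Lemma 4.1

The lower bound holds because stopping restricts the set of strategies. For the upper bound, let $h$ and $Y$ be optimal for $b=\infty$, and let $S$ be the time of the $b$th jump. Stopping this strategy at $S$ gives
$$G(0,\lambda_0,b)\le G_0+\mathbb E[Y(S)^2;\,S\le T].$$
We split the last term according to the size of $A(t)=\int_0^th^\top\Sigma h\,ds$.

The process $Y^2G$ is a martingale. Define $d\mathbb P^*=Y(T)^2\,d\mathbb P/G_0$. By (3.4) and the Markov property,
$$\mathbb E^*[A(T)-A(t)\mid\mathcal F_t]\le A_0:=2(1+2K)e^K .$$
Iterating this bound, as in Khasminskii's lemma, gives $\mathbb E^*A(T)^j\le j!A_0^j$. So $\mathbb E^*e^{A(T)/(2A_0)}\le2$, and for every $a>0$,
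$$\mathbb E[Y(S)^2;\,S\le T,\,A(S)>a]\le e^K\,\mathbb P^*(A(T)>a)\le2e^{K-a/(2A_0)}. \tag{B.1}$$

Next let $\nu=1/(8L)$, $\theta=1/(16L^2)$ and
$$H=\exp\Big(\theta\sum_l\big(N_l+2s_l\lambda_l/\alpha_l\big)\Big),$$
with $\lambda$ taken right-continuous. By (2.1), a type-$l$ jump multiplies $H$ by $1+f_l$, where $f_l=e^{\theta(2s_l-1)}-1$. Since $1\le s_l\le L$,
$$(1+\nu)f_l\le(1+\nu)^2\theta(2s_l-1)\le2\theta s_l\le\nu .$$
Also $w_l(h)\le(1+\nu)(1+h^\top C_lh/\nu)$. Together these give $w_l(h)f_l\le2\theta s_l+h^\top C_lh$. By (A.1), the relative drift of $Y^2H$ is therefore
$$c(h)+\sum_l\lambda_lw_l(h)f_l+2\theta\sum_ls_l(\lambda_{l\infty}-\lambda_l)\le3h^\top\Sigma h+\kappa+L .$$
Thus $Y^2He^{-3A-(\kappa+L)t}$ is a supermartingale. As $H(0)\le e^{L^2}$ and $H(S)\ge e^{\theta b}$,
$$\mathbb E[Y(S)^2;\,S\le T,\,A(S)\le a]\le\exp(3a+K+2L^2-\theta b). \tag{B.2}$$

Take $a=2A_0\log(4e^{2K}/\epsilon)$. For $b\ge(Le^K)^C\log(1/\epsilon)$, both (B.1) and (B.2) are at most $\epsilon e^{-K}/2\le\epsilon G_0/2$. ∎

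## Appendix C. Proof of Lemma 5.1

We use the cluster representation on $[0,\infty)$.

(a) A stray root or a switch jump after $t_0$ occurs with probability at most $m2^{-\rho}+\Lambda e^{-\rho}$.

The families of the layer-1 roots contain at most $2p\rho^7\le1$ jumps on average. Count these roots as generation 1. Given the family trees, a jump in generation $i\le2n\rho$ occurs at time $\Gamma_i/\rho$, where $\Gamma_i$ is a sum of $i$ standard exponential variables. We have $\mathbb Ee^{\pm u(\Gamma_i-i)}\le e^{iu^2}$ for $0\le u\le1/2$. Taking $u=\delta/(8n)$ gives
$$\mathbb P(|\Gamma_i-i|>\rho\delta/2)\le2e^{-\rho\delta^2/(32n)}=2e^{-n^3/32}.$$
Game jumps have generation at most $n$, and jumps of $(\omega,j)$ have generation between $j$ and $j+n$. Since $n/\rho<\delta/2$, a union bound proves (a).

(b) Attach the layer-1 roots to a common ancestor. The game jumps then form a tree dominated by a Galton–Watson tree with Poisson$(2p)$ offspring. If there are more than $n$ of them, the first $n+1$ explored vertices have at least $n+1$ children in total. This has probability at most
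$$\frac{(2p(n+1))^{n+1}}{(n+1)!}\le(2ep)^{n+1}.$$
The expected number of layer-$n$ jumps whose layer-$n/2$ ancestor lies in $[0,t_0]$ is at most $(2p)^n(\rho t_0)^{n/2}=2^np^{n+1}$. Adding the two bounds proves (b).

(c) The first jump of $\omega$ has a Poisson$(\rho^3)$ number of children of type $(\omega,1)$. Each starts an independent Galton–Watson tree with Poisson$(1)$ offspring, independent of the switch and game jumps. The number of type-$(\omega,j)$ jumps in one such tree has mean $1$ and second moment $j$. It is therefore positive with probability at least $1/j$.

Given the tree, a chosen jump of this type occurs at time $\tau_\omega+\Gamma_j/\rho$, and
$$\mathbb P(j-1\le\Gamma_j\le j)\ge \frac{j^je^{-j}}{j!}\ge\frac1{e\sqrt j}.$$
By Poisson thinning, the required jump is missing with probability at most $\exp(-\rho^3/(ej^{3/2}))\le e^{-\rho}$. A union bound over the relay types completes the proof. ∎

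## References

- Aït-Sahalia, Y. and Hurd, T. R. (2016). Portfolio choice in markets with contagion. *Journal of Financial Econometrics* 14.
- Bielecki, T. R., Mastrolia, T. and Yan, H. (2026). Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151.
- Černý, A. and Kallsen, J. (2007). On the structure of general mean-variance hedging strategies. *Annals of Probability* 35.
- Chen, Y. and Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
- Dyer, M. and Stougie, L. (2006). Computational complexity of stochastic programming problems. *Mathematical Programming* 106.
- Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy* 99.
- Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.
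- Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability* 11.
- Khabou, M. and Talbi, M. (2025). Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294.
- Kleinman, D. L. (1968). On an iterative technique for Riccati equation computations. *IEEE Transactions on Automatic Control* 13.
- Kolodko, A. and Schoenmakers, J. (2006). Iterative construction of the optimal Bermudan stopping time. *Finance and Stochastics* 10.
- Ma, J., Wang, G. and Zhang, J. (2024). Convergence analysis for entropy-regularized control problems: a probabilistic approach. arXiv:2406.10959.
- Neufeld, A. and Wu, S. (2022). Multilevel Picard approximation algorithm for semilinear partial integro-differential equations and its complexity analysis. arXiv:2205.09639.
- Papadimitriou, C. H. (1985). Games against nature. *Journal of Computer and System Sciences* 31.
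- Shen, Y. and Zou, B. (2022). Mean-variance portfolio selection in contagious markets. *SIAM Journal on Financial Mathematics* 13. arXiv:2110.09417.
- Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. *Proceedings of the 5th ACM Symposium on Theory of Computing*.
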